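# A Sharp Threshold for Removing Observation Bias in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jedra, Mann, Park and Shah studied $n\times n$ matrices whose observation pattern and outcomes share latent factors on the unit sphere of $\mathbb R^d$. They showed that the pattern can be used to undo the bias it causes, given more than $n^{3/4}$ observations per row. We find the exact sparsity at which the bias stops being removable. Let each row have a constant number $D$ of observations on average, and ask for the average of all entries, observed or not. If $D<d^2$, no estimator is consistent, even for binary ratings whose mean function meets all of their assumptions. If $D>d^2$, the average can be estimated with error $n^{-c}$ for all bounded low-rank outcomes, with no smoothness or non-degeneracy condition. Without low rank the threshold is the same, but the minimax rate over $\alpha$-Hölder outcomes, $0\le\alpha\le1$, is exactly $(\log\log n/\log n)^{d-1+\alpha}$.

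## 1 Introduction

In matrix completion we see noisy values of the entries of a matrix $\mathbf X$ selected by a binary mask $\mathbf A$. Users tend to rate what they like, so the observed entries misrepresent the matrix. Even their average is wrong.

**The shared latent factor framework.** Jedra, Mann, Park and Shah [1] model such missing not at random (MNAR) data with unobserved unit vectors $\mathbf u_i,\mathbf v_j\in\mathbb R^d$. The entry $x_{ij}=f(\mathbf u_i,\mathbf v_j)$ is revealed with probability $\rho_n(1+\mathbf u_i^\top\mathbf v_j)/2$. Their Mask Nearest Neighbor algorithm locates the latent factors from the mask and then averages over neighbors. Its guarantee requires $\rho_n=n^{-\beta}$ with $\beta<1/4$, and a low-rank, Lipschitz, non-degenerate $f$.

**The question of interest.** Any method that first locates the latent factors needs $n\rho_n\to\infty$. It is not clear that correcting the bias does.

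> *How sparse can the mask be and still reveal enough to remove the bias that it creates?*

### 1.1 Prior work

**MNAR matrix completion.** Existing approaches estimate propensities [2], find fully observed submatrices [3], compare rows and columns [4], or fit the mask and outcomes jointly [1, 5]. Their consistency guarantees need a growing number of observations per row. For instance, [5] assumes at least order $\log^2 n$. Whether a few treatments can stand in for a hidden confounder is debated in causal inference [6, 7], where proxies are known to identify effects without recovering the confounder [8].

**Graphs of bounded degree.** The value $d^2$ is the Kesten–Stigum threshold of the mask. Mossel, Neeman and Sly [9] showed that the analogous threshold governs parameter estimation in the two-community block model. With many communities it is no longer the information-theoretic threshold for detection [10]. The closest work to ours is by Abbe, Li and Sly [11]. They consistently estimate the part of a bounded-degree graphon above this threshold, assuming simple eigenvalues, with no outcomes involved. Xu, Massoulié and Lelarge [12] infer edge label distributions at logarithmic degree and give an impossibility result at small degree. Mao, Wu and Xu [13] determine the order of the detection and recovery thresholds for spherical graphs of growing degree and dimension.

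**Borrowed tools.** We use self-avoiding paths as in [14, 15], held-out moment estimation as in [11], and polynomial approximation as in [16]. The truncated second moment method follows [10, 17]. Obtaining a polynomial rate from identifiability through real algebraic geometry is an idea of Belkin and Sinha [18].

### 1.2 Contributions

Let $D=n\rho_n/2$ be constant, and consider estimating the average entry of $\mathbf X$.

(a) *An exact threshold.* Consistent estimation is possible if $D>d^2$ and impossible if $D<d^2$, for every $d\ge2$. The threshold is the same for all our classes, from rank two to all bounded functions (Theorems 1 and 2).

(b) *A polynomial rate under low rank.* Above the threshold the error is $n^{-c}$, uniformly over bounded factors of a given rank. The key is an algebraic identity that inverts the vanishing propensity using a bounded number of observable moments (Lemma 2).

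(c) *The minimax rate without low rank.* Over $\alpha$-Hölder functions the rate is $(\log\log n/\log n)^{d-1+\alpha}$. With observed latent factors it would be polynomial for every $D>0$.

### 1.3 Notation

We write $\mathbb S$ for the unit sphere of $\mathbb R^d$, and $\mathcal P_j$ for the restrictions to $\mathbb S$ of polynomials of degree at most $j$. The vectors $\mathbf u,\mathbf v$ are independent and uniform on $\mathbb S$, with coordinates $u_1,v_1,\dots$, and $t=\mathbf u^\top\mathbf v$.

Users and items form the two sides of a complete bipartite graph. A vertex $i$ on either side has latent factor $\mathbf z_i$, and $t_e=\mathbf z_i^\top\mathbf z_j$ for a pair $e=\{i,j\}$. Constants $c,C$ may depend on fixed parameters but not on $n$, which is taken large.

## 2 Model Description

### 2.1 The MNAR model

**Observations.** Fix $d\ge2$ and $D,\sigma,B,L>0$, and put $p=D/n$. The latent factors are independent and uniform on $\mathbb S$. We observe

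$$a_{ij}\sim\mathrm{Ber}\big(p(1+\mathbf u_i^\top\mathbf v_j)\big),\qquad y_{ij}=f(\mathbf u_i,\mathbf v_j)+\xi_{ij}\quad\text{if }a_{ij}=1 .$$

Given the latent factors, all $a_{ij}$ and $\xi_{ij}$ are independent, and $\xi_{ij}$ is centered and $\sigma^2$-sub-Gaussian. This is the model of [1] with the noise assumption read conditionally on the latent factors. That reading allows binary ratings, which our lower bounds use.

**Outcomes.** We consider two kinds of classes.

- $\mathcal R_r$ contains all $f=\theta(\mathbf u)^\top\phi(\mathbf v)$ with measurable $\theta,\phi:\mathbb S\to[-B,B]^r$.
- For $0<\alpha\le1$, $\mathcal H_\alpha$ contains all $f$ with $|f|\le B$ and $|f(\mathbf u,\mathbf v)-f(\mathbf u',\mathbf v')|\le L(\|\mathbf u-\mathbf u'\|+\|\mathbf v-\mathbf v'\|)^\alpha$. The class $\mathcal H_0$ contains all measurable $f$ with $|f|\le B$.

The class of [1] is the subset of $\mathcal R_d$ in which both factors are $L$-Lipschitz and *non-degenerate*. For $\theta$, this means that $\|\theta\|\ge m$ and that $\theta/\|\theta\|$ multiplies distances by at least $\kappa$.

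**Objective.** We estimate $\mu(f)=\mathbb E f(\mathbf u,\mathbf v)$, which is within $O_P(n^{-1/2})$ of $n^{-2}\sum_{i,j}x_{ij}$. A rate $r_n$ is *achievable* if some estimator satisfies $\sup\mathbb P(|\hat\mu-\mu|>Cr_n)\to0$. It is a *lower bound* if every estimator satisfies $\sup\mathbb P(|\hat\mu-\mu|\ge cr_n)\ge1/3$ for large $n$. The suprema run over the class and the noise laws.

### 2.2 Why the average?

For constant $D$, a constant fraction of the rows are empty, so the individual entries cannot be recovered, with or without bias. The average isolates the effect of the bias. Under uniform sampling, the mean of the observed ratings estimates it for every $D>0$. Here that mean converges to $\mathbb E[(1+t)f]$ instead. The true average is also the reference line against which [1] displays the bias of competing methods.

## 3 The Estimators

Assume $D>d^2$. We first extract from the mask many noisy but nearly unbiased copies of each latent inner product. We then combine them with the outcomes.

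### 3.1 Inner product estimation

Fix $\eta>0$ with $(1-2\eta)D>d^2$, and let $k=\lfloor\log n/(12\log\log n)\rfloor$. On each side, set aside $\lfloor\eta n\rfloor$ *test vertices* and $2k$ groups of $n_1=\lfloor\eta n/(2k)\rfloor$ *ports*. The remaining $n_0\ge(1-2\eta)n$ vertices on each side form the *core*.

Put $\bar a_e=a_e/p-1$ and $\ell_0=\lceil C_0\log n\rceil$, with $C_0$ a large constant. For distinct ports $i',j'$, choose $\ell\in\{\ell_0,\ell_0+1\}$ odd if they are on the same side and even otherwise. Define

$$W_{i'j'}=d^{\ell}\operatorname*{avg}_\gamma\bar a_\gamma,\qquad \bar a_\gamma=\prod_{e\in\gamma}\bar a_e ,$$

where $\gamma$ ranges over paths from $i'$ to $j'$ with $\ell$ distinct interior vertices, all in the core.

For distinct test vertices $i,j$ and $l\in[k]$, let $\Gamma$ be group $2l-1$ on the side opposite to $i$, and $\Gamma'$ group $2l$ on the side opposite to $j$. Set

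$$\hat t^{(l)}_{ij}=\frac{d^2}{n_1^2}\sum_{i'\in\Gamma,\,j'\in\Gamma'}\bar a_{ii'}W_{i'j'}\bar a_{j'j}.$$

### 3.2 Pattern densities

A *pattern* $\Pi$ is a finite forest whose edges join user vertices to item vertices, together with a list of $s$ pairs $(i_l,j_l)$ of distinct vertices. Pairs may repeat. Giving the vertices independent uniform latent factors, define the *density*

$$\Lambda_\Pi(f)=\mathbb E\Big[\prod_{\text{edges }e}(1+t_e)f_e\prod_{l=1}^s t_{i_lj_l}\Big],$$

where $f_e$ is $f$ evaluated at the ends of $e$. For $s\le k$ we estimate it by

$$\hat\Lambda_\Pi=\operatorname*{avg}_\iota\prod_{\text{edges }e}\frac{a_{\iota(e)}y_{\iota(e)}}{p}\prod_{l=1}^s\hat t^{(l)}_{\iota(i_l)\iota(j_l)},$$

where $\iota$ ranges over side-preserving injections into the test vertices.

### 3.3 Estimating the average

*Hölder outcomes.* Let $\Pi_s$ be a single edge with its ends listed $s$ times, so that $\Lambda_{\Pi_s}=\mathbb E[(1+t)t^sf]$. Take the polynomial substitute $\sum_sb_st^s$ for $1/(1+t)$ given by Proposition 2, and output $\sum_sb_s\hat\Lambda_{\Pi_s}$.

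*Low-rank outcomes.* Let $\boldsymbol\Lambda$ be the finite vector of densities given by Proposition 3. Fix a sequence in $\mathcal R_r$ whose images are dense in $\boldsymbol\Lambda(\mathcal R_r)$. Output $\mu(\hat f)$ for its first member with $\|\boldsymbol\Lambda(\hat f)-\hat{\boldsymbol\Lambda}\|\le n^{-1/4}$, or $0$ if there is none.

## 4 Guarantees Above the Threshold

The analysis has three ingredients. The first is that densities can be estimated with polynomial accuracy.

**Proposition 1.** *Let $D>d^2$. There is an event $\mathcal E$, determined by the latent factors and the mask, with $\mathbb P(\mathcal E)\to1$ and the following property. For every bounded $f$ and every pattern with $s\le k$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}(\hat\Lambda_\Pi-\Lambda_\Pi(f))^2\big]\le Ck^2n^{-2/3}.$$
*The constant depends on $f$ and $\Pi$ only through bounds on $\|f\|_\infty$ and the number of vertices.*

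The second measures how well a polynomial inverts the propensity.

**Proposition 2.** *There are $b_0,\dots,b_{k-1}$ with $\sum_s|b_s|\le9k3^k$ such that, for all $f\in\mathcal H_\alpha$,*
$$\Big|\mu(f)-\sum_sb_s\Lambda_{\Pi_s}(f)\Big|\le Ck^{-(d-1+\alpha)}.$$

The third says that under low rank, finitely many densities determine the average, and do so stably.

**Proposition 3.** *There are an integer $N$ and a finite list of patterns, depending only on $d$ and $r$, whose vector of densities satisfies*
$$|\mu(f)-\mu(f')|^N\le C\|\boldsymbol\Lambda(f)-\boldsymbol\Lambda(f')\|\qquad\text{for all }f,f'\in\mathcal R_r .$$

The proofs are in Appendices A, B and C.

**Theorem 1.** *Let $D>d^2$.*

*(i) Over $\mathcal R_r$, the rate $n^{-c}$ is achievable for some $c=c(d,r)>0$.*

*(ii) Over $\mathcal H_\alpha$, the rate $(\log\log n/\log n)^{d-1+\alpha}$ is achievable.*

**Proof of Theorem 1.** (i) By Proposition 1, $\|\hat{\boldsymbol\Lambda}-\boldsymbol\Lambda(f)\|\le n^{-1/4}/2$ with probability tending to one, uniformly in $f$. Then $\hat f$ exists and $\|\boldsymbol\Lambda(\hat f)-\boldsymbol\Lambda(f)\|\le2n^{-1/4}$. Proposition 3 bounds the error by $Cn^{-1/(4N)}$.

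(ii) On $\mathcal E$, the stochastic error has $L^2$ norm at most $Ck^23^kn^{-1/3}=n^{-1/3+o(1)}$. Proposition 2 bounds the remaining error. ∎

By discarding observations at random, both bounds extend to every denser mask, including $\rho_n=n^{-\beta}$ for all $\beta<1$.

## 5 Lower Bounds and Comparison with Supervised Learning

For $|g|\le1$, let $\mathbb P_g$ be the law of the data when $f=\sigma g$ and the ratings take the values $\pm\sigma$. This noise is $\sigma^2$-sub-Gaussian by Hoeffding's lemma.

Call $g$ *balanced at level $\nu$* if $\mathbb E_{\mathbf u}[(1+t)g]$ and $\mathbb E_{\mathbf v}[(1+t)g]$ are identically equal to $\nu$. Below the threshold, a weak balanced signal looks like a constant.

**Proposition 4.** *Let $D<d^2$, and let $g$ be a polynomial balanced at level $\nu$. For all small $\varepsilon>0$,*
$$\limsup_n\mathrm{TV}(\mathbb P_{\varepsilon g},\mathbb P_{\varepsilon\nu})\le C\varepsilon .$$

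For any $D$, a signal can also be hidden near antipodal pairs, where the propensity vanishes.

**Proposition 5.** *Let $k_0=\lceil3\log n/\log\log n\rceil$. There is a $2k_0$-Lipschitz $g$ with $|g|\le1$ and $\mu(g)\ge ck_0^{-(d-1)}$ such that $\mathrm{TV}(\mathbb P_{\varepsilon g},\mathbb P_0)\le1/12+o(1)$, uniformly over $0<\varepsilon\le\min\{1,1/(4D)\}$.*

The proofs are in Appendices D and E.

**Theorem 2.** *(i) If $D<d^2$, a positive constant is a lower bound over $\mathcal H_\alpha$ and over $\mathcal R_r$ for $r\ge2$. The same holds over the class of [1] with $\kappa=1/2$ and $m$ a small enough constant.*

*(ii) For every $D$, $(\log\log n/\log n)^{d-1+\alpha}$ is a lower bound over $\mathcal H_\alpha$.*

**Proof of Theorem 2.** By Le Cam's two-point method, it suffices to find two members of the class whose laws are within total variation $1/3$ and whose averages differ by the stated order.

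*Step 1. (A rank-two example.)* Let $g=u_1v_1-u_1^2v_1^2$. Then $\mathbb E_{\mathbf v}[(1+t)g]=u_1^2/d-u_1^2/d=0$, so by symmetry $g$ is balanced at level $0$. But $\mu(g)=-1/d^2$. Proposition 4 with a small fixed $\varepsilon$ proves (i) for $\mathcal H_\alpha$ and $\mathcal R_r$.

*Step 2. (A non-degenerate example.)* Let $\mathbf e$ be the first basis vector and $\delta>0$ small. Put

$$\theta(\mathbf u)=\mathbf u-\delta\mathbf e+(c_1+c_2u_1)\big[(1+\delta u_1)\mathbf e-(u_1+\delta)\mathbf u\big].$$

The bracket is orthogonal to $\mathbf u+\delta\mathbf e$, so $\theta(\mathbf u)^\top(\mathbf u+\delta\mathbf e)=1-\delta^2$. By symmetry about $\mathbf e$,

$$\mathbb E\theta=\lambda_0\mathbf e,\qquad\mathbb E[\theta\mathbf u^\top]=\mathrm{diag}(\lambda_1,\lambda,\dots,\lambda).$$

We impose $\lambda_0=\delta\lambda$ and $\lambda_1=\lambda$. These equations are affine in $(c_1,c_2)$, with coefficients polynomial in $\delta$. At $\delta=0$ they read $c_1(1-1/d)=0$ and $c_2\mathbb E[u_1^2(1-u_1^2+u_2^2)]=0$, a nonsingular system. So for small $\delta$ they have a solution with $c_1,c_2=O(\delta)$ and $\lambda=1/d+O(\delta)$.

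Now $\mathbb E_{\mathbf v}[(1+t)\theta(\mathbf v)]=\lambda(\mathbf u+\delta\mathbf e)$. Hence $g_1=\theta(\mathbf u)^\top\theta(\mathbf v)$ is balanced at level $\nu=\lambda(1-\delta^2)$, and $\mu(g_1)=\lambda^2\delta^2>0$. The function $g_0=d\nu\,\mathbf u^\top\mathbf v$ is balanced at the same level, and $\mu(g_0)=0$.

The factors $\theta$ and $\sqrt{d\nu}\,\mathbf u$ are within $O(\delta)$ of the identity in $C^1$, so they are non-degenerate with $m=\kappa=1/2$. Scaling them by $\sqrt{\varepsilon\sigma}$ preserves $\kappa$ and, for small $\varepsilon$, meets the bounds $B$ and $L$. Applying Proposition 4 to $g_0$ and $g_1$ completes (i).

*Step 3. (The Hölder rate.)* Take $g$ from Proposition 5 and $\varepsilon=ck_0^{-\alpha}$. Since $\min\{2,2k_0x\}\le2(k_0x)^\alpha$, the function $\sigma\varepsilon g$ lies in $\mathcal H_\alpha$ for small $c$. Its average is at least a constant times $k_0^{-(d-1+\alpha)}$. ∎

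**Other noise laws.** For $\mathcal H_0$, both lower bounds hold under any noise independent of the latent factors, including none. Cut $\mathbb S$ into cells. On each product of cells, let $f$ be an independent value $\pm B$ whose mean is the average of $B\varepsilon g$ there. As the cells shrink with $n$ fixed, the noiseless data converge in total variation to the binary model, and $\mu(f)\to B\varepsilon\mu(g)$ in probability.

**Comparison with supervised learning.** With observed latent factors, one could use

$$\frac1{n^2p}\sum_{i,j}\frac{a_{ij}y_{ij}}{\max\{1+t_{ij},\delta\}} .$$

For bounded $f$ and any $D>0$, its bias is $O(\delta^{(d-1)/2})$ and its variance is $O(1/(n\delta))$. Taking $\delta=n^{-1/d}$ gives a polynomial rate. A main message of [1] is that hiding the latent factors costs little. At bounded degree, hiding them destroys consistency below $d^2$. Above $d^2$ it reduces the rate to a power of $\log n$ for Hölder outcomes, while low rank keeps it polynomial.

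## 6 Conclusion

In the model of [1], observation bias becomes removable at $d^2$ ratings per user, long before the latent factors can be located. We leave open the critical case $D=d^2$ and the best exponent in Theorem 1(i), which our proof does not make explicit. We have not addressed running time.

## Appendix A. Proof of Proposition 1

For each of the $4k$ pairs $(\Gamma,\Gamma')$ used in Section 3.1, put

$$T=\frac{d^2}{n_1^2}\sum_{i'\in\Gamma,\,j'\in\Gamma'}W_{i'j'}\mathbf z_{i'}\mathbf z_{j'}^\top .$$

**Lemma 1.** *We have $\mathbb EW_{i'j'}^2\le C$ and $\mathbb E\|T-I\|_F^2\le C(\log n)^2/n$.*

**Proof of Lemma 1.** *Step 1. (Moments of paths.)* Given the latent factors, $\bar a_e$ has mean $t_e$ and second moment $(1-p+(1-2p)t_e)/p$. Also,

$$\mathbb E_{\mathbf u}[(\mathbf x^\top\mathbf u)(\mathbf u^\top\mathbf y)]=\mathbf x^\top\mathbf y/d. \tag{1}$$

Hence $\mathbb E[W_{i'j'}\mid\mathbf z_{i'},\mathbf z_{j'}]=t_{i'j'}$ and $\mathbb ET=I$.

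Suppose $\gamma,\gamma'$ share $s$ edges and $b$ interior vertices. Let $\chi$ be a function of the latent factors of their endpoints with $|\chi|\le1$. Then

$$d^{2\ell}\,|\mathbb E[\chi\bar a_\gamma\bar a_{\gamma'}]|\le p^{-s}d^{2b}. \tag{2}$$

Indeed, integrate out the $2(\ell-b)$ unshared interior vertices by (1), and bound $\chi$ and the remaining inner products by one. What is left is the product of the nonnegative second moments of the shared edges. These edges form a forest, so the product has expectation $((1-p)/p)^s$.

*Step 2. (Counting.)* Put $q=d^2/((n_0-\ell)p)$, which is bounded away from one from below. Fix $\gamma$ and draw $\gamma'$ uniformly given its endpoints. Prescribing $b$ interior vertices of $\gamma'$ has probability at most $(n_0-\ell)^{-b}$. So each placement of $\gamma\cap\gamma'$ in the two paths contributes at most $q^bp^{b-s}$ to the average of (2).

This bound factorizes over the components of $\gamma\cap\gamma'$, which are subpaths of three kinds.

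- A component with no endpoint and $b'$ vertices contributes $pq^{b'}$ and has at most $2\ell^2$ placements. The total is at most $\delta_n=2\ell^2p/(1-q)=O((\log n)^2/n)$.
- A component with one endpoint is determined by that endpoint and its number $b'\ge0$ of interior vertices. It contributes $q^{b'}$.
- A component with both endpoints forces $\gamma=\gamma'$. It contributes $q^\ell/p\le1$ when $C_0$ is large.

Therefore $\mathbb EW_{i'j'}^2\le1+(1-q)^{-2}\sum_{j\ge0}\delta_n^j\le C$.

*Step 3. (Variance of $T$.)* At most a fraction $2/n_1$ of the pairs of summands share a port, and each such pair has covariance $O(1)$. For the other pairs, disjoint paths give independent terms, and intersecting paths contribute at most $\sum_{j\ge1}\delta_n^j$. The total variance is $O(1/n_1+\delta_n)$. ∎

**Proof of Proposition 1.** Let $\mathcal E$ be the event that all $4k$ pairs of groups satisfy $\|T-I\|_F\le n^{-1/3}$ and $\sum W_{i'j'}^2\le n_1^2\log^2n$. By Lemma 1 and Markov's inequality, $\mathbb P(\mathcal E)\to1$. Condition on the latent factors of the core and ports and on the mask among them, and assume $\mathcal E$.

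Given also the test latent factors, estimates with different superscripts $l$ are independent of each other and of the data between test vertices. The mean of $\hat t^{(l)}_{ij}$ is $\mathbf z_i^\top T\mathbf z_j$. The vectors $(\bar a_{ii'})_{i'\in\Gamma}$ and $(\bar a_{j'j})_{j'\in\Gamma'}$ are independent, with second moment matrices at most $(n_1+2/p)I$. So the second moment of $\hat t^{(l)}_{ij}$ is at most

$$d^4n_1^{-2}(n_1+2/p)^2\log^2n\le Ck^2\log^2n\le\log^4n .$$

The bias of $\hat\Lambda_\Pi$ is thus at most $C((1+n^{-1/3})^s-1)\le Ckn^{-1/3}$.

For the variance, injections with disjoint images give uncorrelated terms. A fraction $O(n^{-b})$ of the pairs of injections share $b\ge1$ vertices. Such a pair shares at most $b-1$ forest edges. By Cauchy–Schwarz, the expected absolute product of its two terms is at most $Cp^{-(b-1)}(\log n)^{4s}$. The variance is therefore at most $C(\log n)^{4k}/n\le Cn^{-2/3}$. ∎

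## Appendix B. Proof of Proposition 2

Write $t=-\cos\vartheta$, where $\vartheta\in[0,\pi]$ has density proportional to $\sin^{d-2}\vartheta$. The Jackson kernel

$$J_j(t)=\Big(\frac{\sin(j\vartheta/2)}{j\sin(\vartheta/2)}\Big)^{2d}$$

is a polynomial in $t$ of degree $d(j-1)$ with $J_j(-1)=1$. It satisfies $0\le J_j\le\min\{1,(\pi/(j\vartheta))^{2d}\}$, and $J_j\ge(2/\pi)^{2d}$ for $\vartheta\le\pi/j$. Integrating these bounds gives

$$\mathbb EJ_j\asymp j^{-(d-1)},\qquad\mathbb E[\vartheta^\alpha J_j]\le Cj^{-(d-1+\alpha)}.$$

Take $j=\lfloor k/d\rfloor$ and $j'=\lfloor cj\rfloor$, with $c$ small enough that $\tau=\mathbb EJ_j/\mathbb EJ_{j'}\le1/2$. The polynomial $\Psi=(J_j-\tau J_{j'})/(1-\tau)$ has $\Psi(-1)=1$, $\mathbb E_{\mathbf v}\Psi=0$ and $|\Psi|\le2$. Define

$$\sum_sb_st^s=\frac{1-\Psi(t)}{1+t}.$$

The error to be bounded is then $\mathbb E[f\Psi]$. For $\alpha=0$ its absolute value is at most $B\,\mathbb E|\Psi|\le Ck^{-(d-1)}$. For $\alpha>0$,

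$$|\mathbb E[f\Psi]|=\big|\mathbb E[(f(\mathbf u,\mathbf v)-f(\mathbf u,-\mathbf u))\Psi]\big|\le L\,\mathbb E[\vartheta^\alpha|\Psi|]\le Ck^{-(d-1+\alpha)}.$$

The Chebyshev coefficients of $1-\Psi$ are at most $6$ in absolute value. The monomial coefficients of the $s$-th Chebyshev polynomial have absolute sum at most $3^s$. So those of $1-\Psi$ have absolute sum at most $9\cdot3^k$, and each $b_s$ is an alternating partial sum of them. ∎

## Appendix C. Proof of Proposition 3

We use four classical facts, stated in Appendix F.

### C.1 Inverting the propensity

Let $(\Omega,\pi)$ be a finite measure space with a measurable map $\mathbf z=(z_1,\dots,z_d):\Omega\to\mathbb S$. Let $F$ be a self-adjoint operator of rank at most $R$ on real $L^2(\pi)$, and put

$$Hb=Fb+\sum_{s=1}^dz_sF(z_sb).$$

The kernel of $H$ is that of $F$ multiplied by $1+\mathbf z^\top\mathbf z'$. Define

$$\mathcal U_0=\mathbb R\mathbf 1,\qquad\mathcal U_{j+1}=\mathcal U_j+H\mathcal U_j+\sum_sz_s\,\mathcal U_j .$$

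**Lemma 2.** *Suppose that $\Delta(\mathbf z)w\ne0$ in $L^2(\pi)$ for every nonzero $\Delta\in\mathcal P_{R+1}$ and every nonzero $w$ in the range of $F$. Then $F\mathbf 1\in\mathcal U_K$, where $K$ depends only on $d$ and $R$.*

**Proof of Lemma 2.** Take $N_0$ from Fact 1 and put $M=N_0+2R+2$. The spaces $F\mathcal U_j$ increase and have dimension at most $R$. So for some $j\le RM$,

$$F\mathcal U_j=F\mathcal U_{j+M}=:\Theta .$$

We have $F\mathbf 1\in\Theta$, and may assume $\Theta\neq0$. For $\zeta\in\mathbb C^d$ let $l_\zeta=1+\zeta^\top\mathbf z$. For $i<j+M$, the map $b\mapsto F(l_\zeta b)$ sends the complexification of $\mathcal U_i$ into that of $\Theta$. Call $\zeta$ *$i$-good* if this map is onto.

*Step 1. If $\zeta$ is $i$-good, there is a real polynomial $\Delta_\zeta$ of degree at most $R$ with $\Delta_\zeta(\zeta)\ne0$ and $\Delta_\zeta(\mathbf z)\Theta\subset\mathcal U_{i+R}$.*

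Let $(w_a)$ be a basis of $\Theta$. Choose equally many real $b_a\in\mathcal U_i$ such that the $F(l_\zeta b_a)$ are independent over $\mathbb C$. For $x\in\mathbb C^d$ write

$$F(l_xb_a)=\sum_{a'}G_{aa'}(x)w_{a'} .$$

The matrix $G(x)$ is affine in $x$ with real coefficients, and $\det G(\zeta)\ne0$. By the definition of $H$, we have $Hb_a=\sum_{a'}G_{aa'}(\mathbf z)w_{a'}$. Multiplying by the adjugate gives $\det G(\mathbf z)\,w_a\in\mathcal U_{i+R}$. Take $\Delta_\zeta=\det G$.

*Step 2. Some point of $\mathbb S$ is $(j+N_0)$-good.*

Suppose not. For each $\zeta\in\mathbb S$ choose a nonzero $\lambda_\zeta\in\Theta$ orthogonal to $F(l_\zeta\mathcal U_{j+N_0})$. Take an infinite set $Z\subset\mathbb S$ in which any $d+1$ points are affinely independent. The corresponding $d+1$ functions $l_\zeta$ span all affine functions, so they have no common complex zero.

Choose disjoint $Z_1,\dots,Z_{d+1}\subset Z$ successively, so that $(\lambda_\zeta)_{\zeta\in Z_a}$ is a basis for the span of the vectors with indices in $Z$ not used earlier. These spans are nested and nonzero, so some $\lambda\ne0$ lies in all of them.

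The polynomials $P_a=\prod_{\zeta\in Z_a}l_\zeta$ have degree at most $R$ and no common zero. Fact 1 gives $1=\sum_aQ_aP_a$ with $\deg(Q_aP_a)\le N_0$. For $b\in\mathcal U_j$ and each $\zeta\in Z_a$, we have $Q_aP_ab\in l_\zeta\mathcal U_{j+N_0}$. Thus $\lambda\perp F(Q_aP_ab)$. Summing over $a$ gives $\lambda\perp F\mathcal U_j=\Theta$, a contradiction.

By Step 1, there is therefore a nonzero $\Delta\in\mathcal P_R$ with $\Delta\Theta\subset\mathcal U_{j+N_0+R}$.

*Step 3. Every $\zeta\in\mathbb C^d$ is $(j+M-1)$-good.*

For $w\in\Theta$, the function $\overline{l_\zeta}\Delta^2w$ lies in the complexification of $\mathcal U_{j+M-1}$. It suffices to show that the map $w\mapsto F(|l_\zeta|^2\Delta^2w)$ from $\Theta$ to itself is injective. For $w=Fb\ne0$,

$$\langle b,F(|l_\zeta|^2\Delta^2w)\rangle=\int|l_\zeta|^2\Delta^2w^2\,d\pi\ge\int(l_{\mathrm{Re}\,\zeta}\,\Delta\,w)^2\,d\pi>0 .$$

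The last inequality is the hypothesis, since $l_{\mathrm{Re}\,\zeta}\Delta$ is a nonzero element of $\mathcal P_{R+1}$.

*Step 4. (Conclusion.)* The polynomials $\Delta_\zeta$ given by Steps 1 and 3 have no common zero. Apply Fact 1 to finitely many of them that span the rest. This gives $\Theta\subset\mathcal U_{j+M+R+N_0}$, so $K=(R+1)M+R+N_0$ works. ∎

### C.2 Proof of Proposition 3

By homogeneity we may take $B=1$.

*Step 1. (A closed family of models.)* A *generalized model* is a pair $(\pi_1,\pi_2)$ of probability laws on $\mathbb K=\mathbb S\times[-1,1]^r$. Users draw $(\mathbf z,\theta)$ from $\pi_1$ and items from $\pi_2$. The outcome of a pair is the inner product of their $\theta$ components. The definitions of $\mu$ and $\Lambda_\Pi$ carry over.

Put $q=4r+1$. Call the model *regular* if both laws satisfy

$$\int\Delta(\mathbf z)^2(\mathbf w^\top\theta)^2\,d\pi\ge c_0\Big(\int(\mathbf w^\top\theta)^2\,d\pi\Big)^{4q+1} \tag{3}$$

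for all $\|\mathbf w\|\le1$ and all $\Delta\in\mathcal P_q$ with $\mathbb E\Delta(\mathbf u)^2=1$.

For small $c_0=c_0(d,r)>0$, every $f\in\mathcal R_r$ gives a regular model. To see this, parametrize each hemisphere stereographically by the unit ball of $\mathbb R^{d-1}$. After clearing denominators, $\Delta$ becomes a polynomial of degree at most $2q$. Its supremum is bounded below, by equivalence of norms on $\mathcal P_q$. Fact 2 then gives $\mathbb P(\Delta(\mathbf u)^2\le\delta)\le C\delta^{1/(4q)}$.

Let $s=\mathbb E(\mathbf w^\top\theta)^2$, and choose $\delta=cs^{4q}$ so that this probability is at most $s/(2r)$. Since $(\mathbf w^\top\theta)^2\le r$, the left side of (3) is at least $\delta s/2$.

*Step 2. (Path moments determine the average.)* Take $K$ from Lemma 2 with $R=4r$. Let $\mathbf T$ be the finite tuple of tensors

$$\mathbb E\Big[\prod_e(1+t_e)f_e\cdot\mathbf z_{i_1}\otimes\dots\otimes\mathbf z_{i_s}\Big].$$

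Here $e$ runs over a path that starts at a user and has at most $K$ edges. The indices $i_1,\dots,i_s$ are any vertices of that path, with $0\le s\le K$.

Given two regular models, let $\Omega$ consist of four copies of $\mathbb K$, carrying their four laws. Let $F$ have the outcome as its kernel between the user and item copies of the same model, and kernel zero elsewhere. It is self-adjoint with rank at most $4r$. Functions in its range are linear in $\theta$ on each copy, so (3) gives the hypothesis of Lemma 2.

Hence $F\mathbf 1$ is a linear combination of words of length at most $K$ in $H,z_1,\dots,z_d$, applied to $\mathbf 1$. Integrate this identity over the user copy of either model. The left side becomes that model's $\mu$, and each word becomes an entry of its $\mathbf T$. The coefficients are the same for both models. So equal $\mathbf T$ implies equal $\mu$.

*Step 3. (Removing the rotation.)* Applying an orthogonal matrix to all latent factors preserves regularity and $\mu$, and rotates the tensors in $\mathbf T$. So the $O(d)$-orbit of $\mathbf T$ determines $\mu$.

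By Fact 3, the orbit is determined by finitely many complete contractions of products of these tensors. Each contraction is the density of a pattern whose forest is a disjoint union of paths. Pairs of a vertex with itself contribute one and are dropped. Let $\boldsymbol\Lambda$ list these densities. Regular models with equal $\boldsymbol\Lambda$ then have equal $\mu$.

*Step 4. (Stability.)* The quantities $\mu$, $\boldsymbol\Lambda$ and both sides of (3) are polynomial in finitely many moments of $\pi_1,\pi_2$. The moment vectors of laws on $\mathbb K$ form the convex hull of a polynomial image of $\mathbb K$. This set is compact and semialgebraic, by Carathéodory's theorem and Fact 4.

Regularity is a closed condition defined by quantified polynomial inequalities. So the moments of regular models form a compact semialgebraic set $\mathcal M$. Apply the Łojasiewicz inequality on $\mathcal M\times\mathcal M$ to $\|\boldsymbol\Lambda-\boldsymbol\Lambda'\|$ and $\mu-\mu'$. ∎

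## Appendix D. Proof of Proposition 4

Rescale the ratings to $\pm1$. Let $\mathbb Q$ be the law under which the $a_e$ are independent $\mathrm{Ber}(p)$ and the ratings are independent signs with mean $\varepsilon\nu$. Put

$$h=(1+t)(g-\nu),\qquad s=\frac{\varepsilon}{\sqrt{1-\varepsilon^2\nu^2}},\qquad\chi_e=\frac{y_e\sqrt{1-\varepsilon^2\nu^2}}{1+\varepsilon\nu y_e}.$$

Under $\mathbb Q$, the $\chi_e$ are independent with mean zero and variance one.

*Step 1. (The likelihood ratio.)* Given the latent factors, the likelihood ratio of $\mathbb P_{\varepsilon g}$ to $\mathbb Q$ is $\prod_eL_e$, where

$$L_e=(1-a_e)\Big(1-\frac{pt_e}{1-p}\Big)+a_e(1+t_e+sh_e\chi_e).$$

Fix $\eta>0$ with $(1+\eta)^2D<d^2$. Let $\mathcal G$ be the event that $\sum_i\mathbf u_i\mathbf u_i^\top$ and $\sum_j\mathbf v_j\mathbf v_j^\top$ are both at most $(1+\eta)(n/d)I$. By the law of large numbers, $\mathbb P(\mathcal G)\to1$.

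Average $\mathbf 1_{\mathcal G}\prod_eL_e$ over the latent factors, and expand the result over edge sets $I$:

$$Z=\sum_Is^{|I|}c_I(\mathbf A)\prod_{e\in I}\chi_e .$$

The coefficients $c_I$ do not depend on $\varepsilon$, and $c_\emptyset$ is the corresponding truncated ratio for $\mathbb P_{\varepsilon\nu}$. Define $\Phi(s)=\sum_Is^{2|I|}\mathbb E_{\mathbb Q}c_I^2$. By orthogonality, for $s\le s_0$,

$$\mathrm{TV}(\mathbb P_{\varepsilon g},\mathbb P_{\varepsilon\nu})\le\mathbb P(\mathcal G^c)+\sqrt{\Phi(s)-\Phi(0)}\le o(1)+\frac s{s_0}\sqrt{\Phi(s_0)} .$$

It remains to bound $\Phi(s_0)$ for some constant $s_0>0$.

*Step 2. (Two replicas.)* Let primes denote an independent copy of the latent factors. Computing $\mathbb E_{\mathbb Q}[L_eL_e']$ gives

$$\Phi(s)=\mathbb E\Big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\prod_e\Big(1+\frac p{1-p}t_et_e'+ps^2h_eh_e'\Big)\Big].$$

The polynomial $h$ has mean zero in each variable. So $h=\varphi(\mathbf u)^\top\psi(\mathbf v)$ for bounded, centered, finite-dimensional $\varphi,\psi$. Put

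$$S=\sum_i\mathbf u_i\otimes\mathbf u_i',\qquad\tilde S=\sum_i\varphi(\mathbf u_i)\otimes\varphi(\mathbf u_i'),$$

and define $V,\tilde V$ likewise from the items and $\psi$. The factors in the product are positive for large $n$, so $1+x\le e^x$ gives

$$\Phi(s)\le\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\Big(\frac p{1-p}\langle S,V\rangle+ps^2\langle\tilde S,\tilde V\rangle\Big)\Big]. \tag{4}$$

*Step 3. (Sub-Gaussian bounds.)* Fix unprimed factors in $\mathcal G$. Since $\mathbb Eu_1^{2j}\le(2j-1)!!/d^j$, we have $\mathbb Ee^{\mathbf x^\top\mathbf u}\le e^{\|\mathbf x\|^2/(2d)}$. For any matrix $M$,

$$\mathbb Ee^{\langle M,S\rangle}\le\exp\Big(\sum_i\frac{\|M^\top\mathbf u_i\|^2}{2d}\Big)\le\exp\Big(\frac{(1+\eta)n\|M\|_F^2}{2d^2}\Big).$$

Thus $S,V$ are independent and sub-Gaussian with variance proxy $(1+\eta)n/d^2$. By Hoeffding's lemma, $\tilde S,\tilde V$ are independent and sub-Gaussian with proxy $Cn$.

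Let $X,Y\in\mathbb R^N$ be independent with proxy $\tau$, and let $G$ be a standard Gaussian vector. For $0\le\lambda\tau<1$,

$$\mathbb Ee^{\lambda\langle X,Y\rangle}\le\mathbb Ee^{\lambda^2\tau\|Y\|^2/2}=\mathbb Ee^{\lambda\sqrt\tau\langle G,Y\rangle}\le\mathbb Ee^{\lambda^2\tau^2\|G\|^2/2}=(1-\lambda^2\tau^2)^{-N/2}.$$

Apply Hölder's inequality to (4) with exponents $1+\eta$ and $1+1/\eta$. The two resulting values of $\lambda\tau$ are

$$\frac{(1+\eta)^2D}{(1-p)d^2}\qquad\text{and}\qquad C(1+1/\eta)Ds^2 .$$

For $s=s_0$ small and $n$ large, both are at most a constant less than one. Hence $\Phi(s_0)\le C$. ∎

## Appendix E. Proof of Proposition 5

*Step 1. (The hidden function.)* Let $N=\dim\mathcal P_{k_0}\le Ck_0^{d-1}$. By rotation invariance, the reproducing kernel of $\mathcal P_{k_0}$ is a polynomial $\mathcal K(t)$ of degree $k_0$ with $|\mathcal K|\le\mathcal K(1)=N$. Put $g=\mathcal K(-t)/N$. Then $|g|\le1$ and $\mu(g)=1/N$. Bernstein's inequality for trigonometric polynomials bounds its angular derivative by $k_0$, so $g$ is $2k_0$-Lipschitz.

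For $P\in\mathcal P_{k_0-1}$, the reproducing property at $-\mathbf v$ gives

$$\mathbb E_{\mathbf u}[g\,(1+t)P(\mathbf u)]=(1-\mathbf v^\top\mathbf v)P(-\mathbf v)/N=0. \tag{5}$$

The same holds with $\mathbf u$ and $\mathbf v$ exchanged.

*Step 2. (Generating the data in stages.)* Independently of the latent factors, draw a bipartite graph $G$ with edge probability $2p$, and mark each edge with probability $\varepsilon$. Reveal each edge of $G$ with probability $(1+t_e)/2$.

A revealed unmarked edge receives a fair sign. A revealed marked edge receives a sign with mean $g_e$ under the alternative, and a fair sign under the null. Multiplying the signs by $\sigma$ produces $\mathbb P_{\varepsilon g}$ and $\mathbb P_0$ respectively.

The maximum degree of $G$ exceeds $k_0$ with probability at most $2n(2eD/k_0)^{k_0}=o(1)$. The marked edges contain a cycle with probability at most $\sum_{j\ge2}(2D\varepsilon)^{2j}\le1/12$.

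*Step 3. (Exact cancellation.)* Condition on a graph and marks for which neither event occurs. Under the alternative, the probability of a revealed set $A$ and signs $y$ is

$$\mathbb E\Big[\prod_{e\in G\setminus A}\frac{1-t_e}2\prod_{e\in A}\frac{1+t_e}4\prod_{e\in A\text{ marked}}(1+y_eg_e)\Big].$$

Expand the last product. Every nonempty set of marked edges is a forest, so it has a leaf, with incident edge $e$. As a function of that leaf's latent factor, the corresponding term is $g_e(1+t_e)$ times at most $k_0-1$ affine functions. It integrates to zero by (5).

Only the empty set remains, and its term is the probability under the null. The conditional laws therefore coincide, and the total variation is at most $1/12+o(1)$. ∎

## Appendix F. Helper Results

**Fact 1 (effective Nullstellensatz [19]).** There is $N_0=N_0(d,R)$ with the following property. If finitely many real polynomials $P_a$ of degree at most $R$ have no common zero in $\mathbb C^d$, then $1=\sum_aQ_aP_a$ for real polynomials $Q_a$ with $\deg(Q_aP_a)\le N_0$.

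**Fact 2 (Remez inequality [20]).** Let $V\subset\mathbb R^m$ be a convex body, $E\subset V$ a set of positive measure, and $P$ a polynomial of degree at most $q$. Then $\sup_V|P|\le(4m|V|/|E|)^q\sup_E|P|$.

**Fact 3 (orthogonal invariants [21]).** The $O(d)$-invariant polynomials of a finite tuple of real tensors form a finitely generated algebra, spanned by complete contractions of tensor products of its members. They separate orbits, by the Stone–Weierstrass theorem and averaging over $O(d)$.

**Fact 4 (Tarski–Seidenberg and Łojasiewicz [22, Proposition 2.2.4 and Corollary 2.6.7]).** A set defined by finitely many polynomial inequalities, logical connectives and real quantifiers is semialgebraic. Let $\varphi,\psi$ be continuous semialgebraic functions on a compact semialgebraic set, with $\psi=0$ wherever $\varphi=0$. Then $|\psi|^N\le C|\varphi|$ for some positive integer $N$ and constant $C$.
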